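# Keyed BOSS: Behind Independent Random Projections, Linear Heads Are Asymptotically the Hardest to Steer

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidirectional One-Shot Synthesis (BOSS) asks for an input that is close to a reference datum and produces a prescribed output. We study when such an input exists if a large number $K$ of outputs are prescribed at once. The model consists of an arbitrary normalized feature map and $K$ arbitrary measurable heads, each reading the features through its own independent Gaussian matrix. Heads and targets are fixed before the matrices are drawn. We prove that linear heads are extremal for every input specification. If half-space specifications can all be met with probability that is not exponentially small, then with exponentially high probability so can any specifications whose measures are larger by a fixed $\varepsilon>0$. The theorem is dimension-free. It also holds for Haar rotations when $K$ is proportional to the feature dimension $N$. When the admissible features have small diameter and the measures are bounded away from $0$ and $1$, we obtain the sharp worst-case threshold in terms of Gaussian width. We also show that, with high probability, $(2-\varepsilon)N$ randomly rotated sets of measure $1/2$ fail to cover the sphere, whatever their shape. The constant $2$ is optimal.

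## 1. Introduction

Alkhouri, Velasquez and Atia [1] formulated the synthesis of adversarial examples as a two-sided feasibility problem. One seeks $\mathbf x$ within distance $\delta_s$ of a datum $\mathbf x_d$, such that the model output is within distance $\delta_c$ of a distribution $p_d$. The model and both distances are left to the user. They examine the worst-case complexity of this problem and solve instances with a generative network. Here we ask when a solution exists, and how many output specifications a given input tolerance can accommodate.

For one specification, isoperimetry gives an answer that is valid for every classifier. Under Gaussian or spherical data, half-spaces are the hardest sets of a given measure to reach [2, 3, 4]. Work on random networks treats the sign of one output for particular architectures [5, 6, 7]. Experiments show that one perturbation can control many predictions [8]. However, isoperimetry does not say whether many acceptance regions intersect at all.

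When the regions are random half-spaces, their intersection is the solution set of a perceptron, whose capacity on the sphere is classical [9, 10, 11, 12]. Sharp thresholds are known on the cube [13, 14], and free energy formulas for general bounded potentials were recently obtained on the sphere and the cube [15]. In these results each constraint depends on one linear form, and the set of candidates is special. In BOSS, a constraint may be a deep network, and the candidates may be the features of a structural similarity (SSIM) ball.

The closest earlier result is Neeman's multi-point version [16] of Borell's noise stability theorem [17]. Suppose that the projections are Gaussian and that all candidates have nonnegative inner products. Applying Neeman's theorem to one head at a time then shows that half-spaces minimize the probability of feasibility. This step is false for general candidates. One of two antipodal points always lies in a random half-space of measure $1/2$, whereas a symmetric set of measure $1/2$ misses both half of the time. Neeman's theorem also does not cover rotations, and it does not turn approximate solutions into exact ones.

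We make three contributions. First, we prove that half-spaces are asymptotically extremal for exact feasibility, for every candidate set and all measurable heads, up to a fixed slack in measure (Theorem 1). This holds for Gaussian projections in all dimensions, and for rotations when $K$ is proportional to $N$. Second, for Gaussian projections and candidate sets of small diameter, convex or not, we show that the worst-case threshold is determined by Gaussian width (Theorem 2). Third, for specifications of measure between a fixed constant and $1/2$, we find the sharp worst-case angular distortion (Theorem 3). This extends the capacity $2N$ of Wendel and Cover, as a lower bound, from hemispheres to all sets of measure $1/2$ (Corollary 1).

All results concern existence, and we claim no efficient algorithm. The feature map may be trained in any way, but it, the heads and the targets must be independent of the random matrices. Some such assumption is necessary, since otherwise all heads could compute one function and be given contradictory targets.

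## 2. Problem Formulation & Characterization

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\kappa(a)=\Phi^{-1}(1-a)$. The Gaussian width of $S\subseteq\mathbb S^{N-1}$ is $w(S)=\mathbb E\sup_{t\in S}\langle g,t\rangle$, where $g\sim\mathcal N(0,I_N)$. We use the standard inequalities of Slepian, Sudakov, Sudakov–Fernique and McDiarmid, together with Gaussian concentration, symmetrization and contraction [18, 19].

The *keys* $W_1,\dots,W_K$ are independent random matrices, all of one of two kinds.

- **(G)** $W_i$ is an $n_i\times N$ matrix with independent $\mathcal N(0,1)$ entries. The dimensions $N$ and $n_i$ are arbitrary.
- **(R)** $W_i$ is Haar distributed on $SO(N)$, and $\varepsilon N\le K\le N/\varepsilon$, where $\varepsilon$ is the parameter of the statement at hand.

The law $\mu_i$ of $W_it$ is the same for all unit vectors $t$. It is standard Gaussian in case (G) and uniform on the sphere in case (R).

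**Definition 1 (Keyed BOSS Problem).** Fix a feature map $h$ with values in $\mathbb S^{N-1}$, Borel heads $f_1,\dots,f_K$ with values in a probability simplex, a datum $\mathbf x_d$, targets $p_d^{(i)}$, a distance $d$, a Borel distance $D$, and tolerances $\delta_s,\delta_c$. Then draw the keys. Find $\mathbf x$ such that
$$d(\mathbf x,\mathbf x_d)\le\delta_s,\qquad D\big(f_i(W_ih(\mathbf x)),p_d^{(i)}\big)\le\delta_c\quad\text{for all } i\le K.$$

Only the following sets matter:
$$T=\{h(\mathbf x):d(\mathbf x,\mathbf x_d)\le\delta_s\},\qquad A_i=\{y:D(f_i(y),p_d^{(i)})\le\delta_c\}.$$
We therefore let $T\subseteq\mathbb S^{N-1}$ be any nonempty set and let the $A_i$ be any Borel sets. The number $\mu_i(A_i)$ is the chance that head $i$ meets its specification on pure noise. The instance is *feasible* when
$$V(T,A):=\min_{t\in T}\#\{i:W_it\notin A_i\}$$
is zero.

**Definition 2 (Linear Problem).** For rates $a\in(0,1)^K$ and independent $g_i\sim\mathcal N(0,I_N)$, let
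$$V_{\rm lin}(T,a)=\min_{t\in T}\#\{i:\langle g_i,t\rangle<\kappa(a_i)\}.$$

This is case (G) with each $A_i$ a half-line of measure $a_i$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $K_0$, depending only on $\varepsilon$, with the following property. Let $K\ge K_0$, let the keys satisfy (G) or (R), and let $\mu_i(A_i)\ge a_i+\varepsilon$ for all $i$. Then, for every $T\subseteq\mathbb S^{N-1}$,*
$$\mathbb P\big(V_{\rm lin}(T,a)\le cK\big)\ge e^{-cK}\quad\Longrightarrow\quad\mathbb P\big(V(T,A)=0\big)\ge1-e^{-cK}.$$

If these events are not measurable, read outer probability on the left and inner probability on the right.

The proof uses three lemmas, which are proved in Section 3. In each of them the keys satisfy (G) or (R), and "large $K$" depends only on the listed parameters.

**Lemma 1 (Approximate comparison).** *Fix $\varepsilon,\gamma,C>0$. For large $K$, if $T$ is finite, $w(T)\le C\sqrt K$, $q_i\ge\varepsilon$ and $\mu_i(A_i)\ge q_i+\varepsilon$, then*
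$$\mathbb EV(T,A)\le\mathbb EV_{\rm lin}(T,q)+\gamma K.$$

**Lemma 2 (Wide sets).** *Fix $\varepsilon\in(0,1)$ and $\alpha>0$. There are $C=C(\varepsilon)$ and $\gamma_0,c_0>0$, the last two depending only on $\varepsilon$ and $\alpha$, such that the following holds for large $K$. Let $S\subseteq\mathbb S^{N-1}$ be finite and let $\mu_i(A_i)\ge\varepsilon$ for all $i$.*

1. *In case (G), if $w(S)\ge C\sqrt K$, then $\mathbb P(V(S,A)>0)\le e^{-K}$.*
2. *In both cases, if $w(S)\ge\alpha\sqrt K$ and $|I|\le\gamma_0K$, then with probability at least $1-e^{-c_0K}$ some $t\in S$ has $W_it\in A_i$ for all $i\in I$.*

**Lemma 3 (Narrow sets).** *For $\zeta>0$ there are $\alpha,c_1>0$ with the following property. Let $S\subseteq\mathbb S^{N-1}$ be finite with $w(S)\le\alpha\sqrt K$, and let $z_1,\dots,z_m$ be independent standard Gaussian vectors with $m\ge K/2$. Then*
$$\mathbb P\big(\exists t\in S:\langle z_i,t\rangle\ge-\zeta\text{ for all }i\big)\le e^{-c_1K}.$$

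*Proof of Theorem 1.* We spend part of the slack on auxiliary random constraints. A set that survives them must be wide, and a wide set has room to repair a few violations.

**Constants.** Put $\zeta=\sqrt{12/\varepsilon}$. Take $\alpha,c_1$ from Lemma 3, and then $\gamma_0,c_0$ from Lemma 2. Let $c_2=\min(c_0,c_1)$. Choose $0<\gamma\le\min(\gamma_0,1/2)$ so small that at most $e^{c_2K/2}$ subsets of $[K]$ have size at most $\gamma K$.

**Reductions.** Let $q_i=a_i+\varepsilon/3$, so that $\kappa(q_i)<\kappa(a_i)$. A countable dense subset $T_0$ of $T$ then satisfies $V_{\rm lin}(T_0,q)\le V_{\rm lin}(T,a)$. Passing to a large finite part of $T_0$, we may assume that $T$ is finite and
$$\mathbb P\big(V_{\rm lin}(T,q)\le cK\big)\ge\tfrac12e^{-cK}.$$
Changing one constraint changes $V_{\rm lin}$ by at most one. McDiarmid's inequality therefore gives, for small $c$ and large $K$,
$$\mathbb EV_{\rm lin}(T,q)\le cK+\sqrt{K(cK+\log2)/2}\le\gamma K/4.\tag{1}$$
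We may also assume $w(T)\le C\sqrt K$ with $C=C(\varepsilon)$. In case (G), Lemma 2(1) finishes the proof otherwise. In case (R), we have $w(T)\le\sqrt N\le\sqrt{K/\varepsilon}$.

**Auxiliary constraints.** We strengthen constraint $i$ to
$$W_it\in A_i\quad\text{and}\quad\langle z_i,t\rangle\ge-\zeta,\tag{2}$$
where the $z_i$ are independent standard Gaussian vectors, independent of the keys. This is again a keyed instance, with sets $A_i'$ defined as follows.

In case (G), append the row $z_i$ to $W_i$ and let $A_i'=A_i\times[-\zeta,\infty)$.

In case (R), draw independent standard Gaussian vectors $e_i$ and let $A_i'=A_i\cap\{y:\langle e_i,y\rangle\ge-\zeta\}$. The vectors $z_i=W_i^{\mathsf T}e_i$ have the required law. Except with probability $Ke^{-N/2}$, we have $|e_i|^2\le4N$ for all $i$. We condition on such $e_i$ when deriving (3).

In both cases, Chebyshev's inequality shows that $A_i'$ has measure at least $\mu_i(A_i)-4/\zeta^2\ge q_i+\varepsilon/3$. Apply Lemma 1 with parameters $\varepsilon/3$ and $\gamma/4$. With (1), it gives $\mathbb EV(T,A')\le\gamma K/2$. By McDiarmid's inequality,
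$$\mathbb P\big(V(T,A')>\gamma K\big)\le e^{-\gamma^2K/2}.\tag{3}$$

**Repair.** We return to the unconditioned law. For $I\subseteq[K]$, let
$$S_I=\{t\in T:W_it\in A_i\text{ for all }i\notin I\}.$$
Suppose that $V(T,A')\le\gamma K$ and $V(T,A)>0$. Then some $I$ with $|I|\le\gamma K$ has both of the following properties:

- (a) some $t\in S_I$ has $\langle z_i,t\rangle\ge-\zeta$ for all $i\notin I$;
- (b) no $t\in S_I$ has $W_it\in A_i$ for all $i\in I$.

Fix $I$ and condition on $(W_i)_{i\notin I}$. This determines $S_I$ and leaves the laws of $(z_i)_{i\notin I}$ and $(W_i)_{i\in I}$ unchanged. If $S_I$ is empty, (a) is impossible. If $w(S_I)\le\alpha\sqrt K$, Lemma 3 bounds the probability of (a) by $e^{-c_2K}$. Otherwise, Lemma 2(2) bounds the probability of (b) by $e^{-c_2K}$. A union bound over $I$ yields
$$\mathbb P(V(T,A)>0)\le e^{-\gamma^2K/2}+e^{-c_2K/2},$$
with an extra term $Ke^{-\varepsilon K/2}$ in case (R). For small $c$ and large $K$, the total is at most $e^{-cK}$. ∎

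## 3. Comparison Approach

Lemmas 1 and 2 rest on one inequality. Its case (G) with $\Sigma=Q$ is Neeman's theorem [16]. The auxiliary function $J$ and the semigroup argument come from [16, 20]. We allow the comparison covariance to differ from the Gram matrix, and we carry out the argument on the rotation group. There the error stays small even for exponentially many points.

**Lemma 4.** *Let $t_1,\dots,t_k$ be unit vectors with Gram matrix $Q$. Let $Z\in\mathbb R^k$ be centered Gaussian with unit variances and covariance $\Sigma$. For independent keys $W_1,\dots,W_m$, write $Wt=(W_1t,\dots,W_mt)$. Let $B$ be a Borel set of measure $b$ under $\mu_1\otimes\dots\otimes\mu_m$. Then*
$$\mathbb P(Wt_j\in B\text{ for all }j)\le\mathbb P\big(\max_jZ_j\le\Phi^{-1}(b)\big)+\mathrm{err}$$
*in each of the following situations:*

- *the keys are Gaussian, $\Sigma_{jl}\ge|Q_{jl}|$ for all $j,l$, and $\mathrm{err}=0$;*
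- *the keys are Haar, $N\ge3$, $\delta\in(0,1)$, $\Sigma_{jl}\ge\delta+(1-\delta)|Q_{jl}|$ for all $j,l$, and $\mathrm{err}=5k^2e^{-\delta N/36}$.*

*Proof.* We may assume $0<b<1$. Fix $\sigma\in(0,1)$ and $\eta\in(0,1/2)$.

**The auxiliary function.** Let $Z'$ be centered Gaussian with the positive definite covariance $\Sigma'=(1-\sigma)\Sigma+\sigma I$. Define
$$\Theta(x)=\mathbb P(Z'_j\le x_j\ \forall j),\qquad J(\Phi(x_1),\dots,\Phi(x_k))=\Theta(x).$$
Subscripts on $\Theta$ and $J$ denote partial derivatives. Conditioning on $Z'_j$ gives
$$\Theta_j=\varphi(x_j)\,\mathbb P\big(Z'_l-\Sigma'_{jl}Z'_j\le x_l-\Sigma'_{jl}x_j\ \ \forall l\ne j\big).$$
Hence $0\le J_j\le1$ and $\Theta_{jj}=-x_j\Theta_j-\sum_{l\ne j}\Sigma'_{jl}\Theta_{jl}$. Writing $\varphi_j=\varphi(x_j)$, we obtain
$$J_{jl}=\frac{\Theta_{jl}}{\varphi_j\varphi_l}\quad(j\ne l),\qquad J_{jj}=-\frac1{\varphi_j^2}\sum_{l\ne j}\Sigma'_{jl}\Theta_{jl}.\tag{4}$$
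For $j\ne l$, the derivative $\Theta_{jl}$ is nonnegative and at most the density of $(Z'_j,Z'_l)$, which is at most $1/(2\pi\sqrt\sigma)$. By concavity of $\varphi\circ\Phi^{-1}$, we have $\varphi_j\ge\eta\sqrt{2/\pi}$ whenever $\Phi(x_j)\in[\eta,1-\eta]$. In that range,
$$0\le\Theta_{jl}/\varphi_j^2\le1/(\eta^2\sqrt\sigma).\tag{5}$$

**The flow.** For Gaussian keys, let $L$ be the Ornstein–Uhlenbeck generator on the entries of $W$. For Haar keys, let $L$ be the sum, over all factors and coordinate planes, of the second derivative along left multiplication by rotations in that plane. For a unit vector $t$,
$$L[f(Wt)]=(L_0f)(Wt),$$
where $L_0$ is the Ornstein–Uhlenbeck generator or the sum of the spherical Laplacians, respectively.

Put $f=\eta+(1-2\eta)\mathbf 1_B$ and $f_\tau=e^{\tau L_0}f$. For $\tau>0$, this function is smooth, has bounded derivatives and takes values in $[\eta,1-\eta]$. Let
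$$y_j=Wt_j,\qquad F_j=f_\tau(y_j),\qquad u_j=\nabla f_\tau(y_j),$$
with tangential gradients on spheres. Let $\Gamma_{jl}$ be the inner product of the gradients of $F_j$ and $F_l$ with respect to $W$.

For Gaussian keys, $\Gamma_{jl}=Q_{jl}\langle u_j,u_l\rangle$. For Haar keys, the derivatives of $F_j$ in factor $i$ are the coordinates of $u_j^i\wedge y_j^i$, so
$$\Gamma_{jl}=Q_{jl}\langle u_j,u_l\rangle-\sum_{i=1}^m\langle u_j^i,y_l^i\rangle\langle u_l^i,y_j^i\rangle.$$
In both cases $\Gamma_{jj}=|u_j|^2$. Since $\partial_\tau F_j=LF_j$, integration by parts gives
$$\frac{d}{d\tau}\mathbb EJ(F)=-\mathbb E\sum_{j,l}J_{jl}\Gamma_{jl},\qquad\int_0^\infty\mathbb E|u_j|^2\,d\tau=\tfrac12\operatorname{Var}f\le1.\tag{6}$$
Use (4), the symmetry of $\Theta_{jl}$ and the inequality $2xy\le x^2+y^2$. This yields
$$\sum_{j,l}J_{jl}\Gamma_{jl}\le\sum_{j\ne l}\frac{\Theta_{jl}}{\varphi_j^2}\Big[(|Q_{jl}|-\Sigma_{jl}+\sigma)|u_j|^2+\sum_i\langle u_j^i,y_l^i\rangle^2\Big].\tag{7}$$
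For Gaussian keys the last sum is absent, so the bracket is at most $\sigma|u_j|^2$. Set $\rho=0$ in this case.

For Haar keys, condition on $y_j$, which fixes $u_j$. Then
$$\langle u_j^i,y_l^i\rangle^2=(1-Q_{jl}^2)\,|u_j^i|^2\,\omega_i^2,$$
where $\omega_i$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{N-1}$. If $\omega_i^2\le\delta/2$, then
$$(1-Q_{jl}^2)\omega_i^2\le\delta(1-|Q_{jl}|)\le\Sigma_{jl}-|Q_{jl}|.$$
The bracket in (7) is thus at most $\sum_i|u_j^i|^2(\sigma+\mathbf 1\{\omega_i^2>\delta/2\})$. Each indicator has conditional mean at most $\rho:=2e^{-\delta(N-1)/4}$.

**The endpoints.** In $L^2$, we have $f_\tau\to f$ as $\tau\to0$ and $f_\tau\to\mathbb Ef$ as $\tau\to\infty$. So (5)–(7) give
$$\mathbb EJ\big(f(y_1),\dots,f(y_k)\big)\le J(\mathbb Ef,\dots,\mathbb Ef)+\frac{k^2(\sigma+\rho)}{\eta^2\sqrt\sigma}.$$
Since $J(1-\eta,\dots,1-\eta)\ge1-k\eta$, the left side is at least $\mathbb P(y_j\in B\ \forall j)-k\eta$. Since $|\mathbb Ef-b|\le\eta$, the first term on the right is at most $J(b,\dots,b)+k\eta$. Finally, $\Sigma'\le\Sigma$ entrywise, so Slepian's inequality gives $J(b,\dots,b)\le\mathbb P(\max_jZ_j\le\Phi^{-1}(b))$.

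The total error is $2k\eta+k^2(\sigma+\rho)/(\eta^2\sqrt\sigma)$. For Gaussian keys, let $\sigma\to0$ and then $\eta\to0$. For Haar keys, take $\sigma=\rho$ and $\eta=\rho^{1/6}$. The error is then at most $4k^2\rho^{1/6}\le5k^2e^{-\delta N/36}$. If $\rho^{1/6}\ge1/2$, this bound exceeds one and the claim is trivial. ∎

To deal with negative inner products we use Talagrand's positivity principle, in the form proved by Panchenko [21, Theorem 1].

**Positivity principle.** *Let $Y(t)=v\sum_{p\ge1}2^{-p}x_pY_p(t)$, where the $x_p$ are uniform on $[0,1]$, the $Y_p$ are centered Gaussian processes with covariance $\langle s,t\rangle^p$, and all are independent. For each $\eta>0$ there is $v=v(\eta)$ such that, for every $N$ and every probability measure $\nu$ on $\mathbb S^{N-1}$, the probability measure $\nu_Y\propto e^Y\nu$ satisfies*
$$\mathbb E\,\nu_Y^{\otimes2}\{\langle s,t\rangle\le-\eta\}\le\eta.$$

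*Proof of Lemma 1.* Put $\kappa_i=\kappa(q_i)$. Then $|\kappa_i|\le\kappa(\varepsilon)$, and $1-\mu_i(A_i)\le\Phi(\kappa_i-2\varepsilon)$ because $\varphi\le1/2$. Choose $\delta\in(0,1/3)$ with
$$3\delta\kappa(\varepsilon)<\varepsilon/2,\qquad12\delta/\varepsilon^2+\delta^2/\varepsilon^3\le\gamma/2.$$

**Cells.** Take a maximal $\delta/4$-separated subset $\{t_1,\dots,t_n\}$ of $T$. By Sudakov's inequality, $\log n\le C_1K$ with $C_1=C_1(C,\delta)$. In case (G), partition $T$ into cells $T_j$ by the nearest center $t_j$. In case (R), let $T_j=\{t_j\}$. Write $T'=\bigcup_jT_j\subseteq T$.

**A noisy linear problem.** With independent $\xi_i\sim\mathcal N(0,1)$, consider the constraints
$$\sqrt{1-3\delta}\,\langle g_i,t\rangle+\sqrt{3\delta}\,\xi_i>\kappa_i-2\varepsilon.\tag{8}$$
Let $\widetilde V$ be the least number of them violated by a point of $T'$.

Let $t$ attain $V_{\rm lin}(T,q)$. Let $t'=t$ in case (G), and let $t'$ be the nearest center in case (R). If $\langle g_i,t\rangle\ge\kappa_i$, then $t'$ satisfies (8) unless $\sqrt{3\delta}|\xi_i|>\varepsilon/2$ or $|\langle g_i,t-t'\rangle|>\varepsilon$.

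The expected number of exceptions of the first kind is at most $12\delta K/\varepsilon^2$. Exceptions of the second kind occur only in case (R). Their number is at most $\delta^2\|G\|_{\rm op}^2/(16\varepsilon^2)$, where $G$ has rows $g_i$ and $\mathbb E\|G\|_{\rm op}^2\le(\sqrt K+\sqrt N)^2+1\le5K/\varepsilon$. Hence
$$\mathbb E\widetilde V\le\mathbb EV_{\rm lin}(T,q)+\gamma K/2.\tag{9}$$

The process in (8) has covariance $\Sigma=3\delta+(1-3\delta)Q$. If $Q_{jl}\ge0$, then $\Sigma_{jl}\ge\delta+(1-\delta)Q_{jl}$. If $-\delta\le Q_{jl}<0$, then $\Sigma_{jl}\ge2\delta\ge\delta+(1-\delta)|Q_{jl}|$. So for every finite $S$ whose inner products are all at least $-\delta$, Lemma 4 gives
$$\mathbb P(W_it\notin A_i\ \forall t\in S)\le\mathbb P(\text{every }t\in S\text{ violates (8)})+\mathrm{err}.\tag{10}$$

**Replacing one constraint.** Put $\beta=2(C_1+2)/\gamma$ and $\eta=\min(\delta/2,e^{-2\beta}/2)$. Take $Y$ from the positivity principle, independent of everything else. Consider a hybrid system in which each constraint is either the original one or (8). Let $V_j$ be the least number of violations in $T_j$, and put
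$$\mathcal F=\mathbb E\log\sum_{j\le n}e^{-\beta V_j+Y(t_j)}.$$

Delete constraint $i$. Let $V_j^-$ be the resulting minimum in $T_j$, and let $S_j$ be its set of minimizers. Violation counts are integers, so $V_j=V_j^-+\chi_j$, where $\chi_j$ indicates that every point of $S_j$ violates constraint $i$.

Let $\mathsf G$ denote averaging over $j$ with weights proportional to $e^{-\beta V_j^-+Y(t_j)}$. These weights and the sets $S_j$ are independent of constraint $i$. With $r=1-e^{-\beta}$, that constraint contributes to $\mathcal F$ the amount
$$\mathbb E\log(1-r\,\mathsf G\chi)=-\sum_{k\ge1}\frac{r^k}{k}\,\mathbb E\,\mathsf G^{\otimes k}\big(\chi_{j_1}\cdots\chi_{j_k}\big).$$
The product indicates that every point of $S=S_{j_1}\cup\dots\cup S_{j_k}$ violates the constraint.

Apply the positivity principle conditionally on the other constraints. Outside an event of $\mathbb E\mathsf G^{\otimes k}$-probability at most $k^2\eta$, the $k$ sampled centers have pairwise inner products above $-\delta/2$. All inner products in $S$ are then at least $-\delta$, and (10) applies.

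In case (G), the error in (10) is zero. In case (R), we have $|S|\le k$ and $N\ge\varepsilon K$, so the error is at most $k^2e^{-2\beta}/2$ for large $K$. Therefore, replacing (8) by the original constraint lowers $\mathcal F$ by at most
$$e^{-2\beta}\sum_{k\ge1}kr^k\le1.$$

**Replacing all constraints.** By Jensen's inequality, $0\le\mathbb E\log\int e^Yd\nu\le v^2$ for every probability measure $\nu$ independent of $Y$. After $K$ replacements we obtain
$$-\beta\,\mathbb EV(T',A)+\log n+v^2\ \ge\ \mathcal F_{\rm original}\ \ge\ \mathcal F_{\rm noisy}-K\ \ge\ -\beta\,\mathbb E\widetilde V-K.$$
For $K\ge v^2$, this gives $\mathbb EV(T,A)\le\mathbb EV(T',A)\le\mathbb E\widetilde V+\gamma K/2$. Now use (9). ∎

*Proof of Lemma 2.* Let $(Z_t)_{t\in S}$ be centered Gaussian with covariance $(3+\langle s,t\rangle^2)/4$, and put $\widetilde w=\mathbb E\max_SZ_t$. Since $(3+Q^2)/4\ge(1+|Q|)/2\ge|Q|$, Lemma 4 applies, with $\delta=1/2$ in case (R).

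Let $B$ be the complement of $\prod_{i\in I}A_i$. Then $\Phi^{-1}(b)\le\sqrt{2|I|\log(1/\varepsilon)}$. If $\widetilde w^2\ge8|I|\log(1/\varepsilon)$, Gaussian concentration gives
$$\mathbb P(\text{no }t\in S\text{ satisfies all }i\in I)\le e^{-\widetilde w^2/8}+\mathrm{err}.\tag{11}$$

We claim that $w(S)\le C_0(\widetilde w+1)$ for an absolute constant $C_0$. Note that
$$\mathbb E(Z_s-Z_t)^2=|s-t|^2|s+t|^2/8.$$
Take a maximal $1$-separated subset $P\subseteq S$, and partition $S$ by the nearest point of $P$. Two points of one cell make an angle of at most $120^\circ$, so $|s+t|\ge1$. By Sudakov–Fernique, each cell has width at most $\sqrt8\,\widetilde w$. By concentration,
$$w(S)\le\sqrt8\,\widetilde w+\sqrt{2\log|P|}.$$
For each $s\in P$, at most one $t\in P$ has $|s+t|<1/2$. So $P$ contains at least $|P|/2$ points with $\mathbb E(Z_s-Z_t)^2\ge1/32$ for every pair. Sudakov's inequality gives $\log(|P|/2)\le O(\widetilde w^2)$, which proves the claim.

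In case (G), both parts of the lemma follow from (11) and the claim.

In case (R), we first thin out $S$. Put $r=\alpha\sqrt\varepsilon/2$ and take a maximal $r$-separated subset $S_r$. Then
$$\alpha\sqrt K\le w(S)\le\sqrt{2\log|S_r|}+r\sqrt N,$$
so $\log|S_r|\ge\alpha^2K/8$. Keep $\lceil e^{\alpha_1K}\rceil$ of these points, where $\alpha_1=\min(\alpha^2/8,\varepsilon/300)$. By Sudakov's inequality, they have width at least $\alpha_2\sqrt K$, with $\alpha_2=\alpha_2(\alpha,\varepsilon)>0$. For this subset,
$$\mathrm{err}\le20\,e^{2\alpha_1K-N/72}\le20\,e^{-\varepsilon K/150}.$$
Applying (11) and the claim to it proves part 2. ∎

*Proof of Lemma 3.* Let $\ell(u)=(-\zeta-u)_+$, and let $\lambda>0$ be its mean under $\mathcal N(0,1)$. Put $\alpha=\lambda/6$ and
$$X=\min_{t\in S}\sum_{i\le m}\ell(\langle z_i,t\rangle).$$
Symmetrization and contraction give $\mathbb EX\ge m\lambda-2\sqrt m\,w(S)\ge m\lambda/2$. Since $X$ is $\sqrt m$-Lipschitz in $(z_i)$, we get $\mathbb P(X=0)\le e^{-m\lambda^2/8}\le e^{-\lambda^2K/16}$. ∎

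## 4. Distortion Results

Theorem 1 reduces the worst case over all heads to a linear problem, which needs to be solved only approximately. The cost of one specification of measure $a$ turns out to be Gardner's function [11],
$$\psi(a)=\mathbb E\big(\kappa(a)-\xi\big)_+^2,\qquad\xi\sim\mathcal N(0,1).$$
For example, $\psi(1/2)=1/2$ and $\psi(1/10)\approx2.60$. Write $\Psi=\sum_{i\le K}\psi(a_i)$.

Below, $G$ is a standard Gaussian matrix with $K$ rows, and $\Lambda$ is the set of unit vectors in $\mathbb R^K$ with nonnegative entries. We use Gordon's inequality [22]. For compact sets $U,U'$ of unit vectors, a continuous function $b$, and a matrix $H$ and vectors $g,g'$ with independent standard Gaussian entries, it states that
$$\mathbb E\min_{u\in U}\max_{u'\in U'}\big[\langle u,Hu'\rangle+b(u,u')\big]\ge\mathbb E\min_{u\in U}\max_{u'\in U'}\big[\langle g,u\rangle+\langle g',u'\rangle+b(u,u')\big].\tag{12}$$
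Its use for the linear problem follows Stojnic [12].

**Theorem 2.** *For $\varepsilon\in(0,1/2)$ there are $r,c>0$ and $K_0$ such that the following holds for $K\ge K_0$, rates $a_i\in[\varepsilon,1-\varepsilon]$, every $N$ and every $T\subseteq\mathbb S^{N-1}$.*

1. *If $\operatorname{diam}T\le r$ and $w(T)^2\ge(1+\varepsilon)\Psi$, then every instance with Gaussian keys and $\mu_i(A_i)\ge a_i$ is feasible with probability at least $1-e^{-cK}$.*
2. *If $w(T)^2\le(1-\varepsilon)\Psi$, then $\mathbb P(V_{\rm lin}(T,a)=0)\le e^{-cK}$.*

*Proof.* Note that $\Psi\ge\psi(1-\varepsilon)K$.

(1) Choose $\varepsilon'=\varepsilon'(\varepsilon)<\varepsilon/4$ so that $\Psi':=\sum_i\psi(a_i-2\varepsilon')\le(1+\varepsilon/2)\Psi$. Put $\kappa'_i=\kappa(a_i-2\varepsilon')$, which is at least $\kappa(a_i-\varepsilon')+\varepsilon'$. Replace $T$ by a finite subset, losing at most $1$ in width.

Fix $e\in T$, and let $\Pi$ be the projection onto $e^\perp$. Define
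$$y=Ge,\qquad z=(\kappa'-y)_+,\qquad\lambda=z/|z|,$$
taking a fixed $\lambda\in\Lambda$ if $z=0$. Given $y$, the vector $\xi=\Pi G^{\mathsf T}\lambda$ is standard Gaussian in $e^\perp$ and is independent of $(I-\lambda\lambda^{\mathsf T})G\Pi$. Let $t^*$ maximize $\langle\xi,t\rangle$ over $T$, and call the maximum $m$. Then
$$Gt^*=y+m\lambda+R,\qquad R=(\langle t^*,e\rangle-1)\,y+(I-\lambda\lambda^{\mathsf T})G\Pi t^*.$$
We have $|\Pi t^*|\le r$ and $1-\langle t^*,e\rangle\le r^2/2$. For $r\le1$, it follows that $\mathbb E|R|^2\le3r^2K$.

Both $m$ and $|z|$ have variance at most one. Moreover, $\mathbb Em\ge\sqrt{(1+\varepsilon)\Psi}-2$ and $\mathbb E|z|\le\sqrt{\Psi'}$. For large $K$, with probability at least $1/3$, we therefore have both $m\ge|z|$ and $|R|^2\le6r^2K$.

On this event, $y+m\lambda\ge y+z\ge\kappa'$ coordinatewise. Hence $t^*$ violates at most $6r^2K/\varepsilon'^2$ of the linear constraints with rates $a_i-\varepsilon'$. For small $r$, Theorem 1 with slack $\varepsilon'$ applies.

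(2) Let $\kappa=(\kappa(a_i))_i$ and
$$X=\min_{t\in\overline T}\max_{\lambda\in\Lambda}\langle\lambda,\kappa-Gt\rangle.$$
Feasibility implies $X\le0$. For every vector $z$, we have $\max_{\lambda\in\Lambda}\langle\lambda,z\rangle\ge|z_+|-|z_1|$. Also, $\mathbb E|(\kappa+g)_+|\ge\sqrt\Psi-1$, because this norm has variance at most one. By (12),
$$\mathbb EX\ge\sqrt\Psi-w(T)-O_\varepsilon(1).$$
The right side is at least a constant times $\sqrt K$. Since $X$ is $1$-Lipschitz in $G$, concentration finishes the proof. ∎

Thus the input distance and the feature map enter the worst-case threshold only through $w(T)$, provided that the admissible features have small diameter. No convexity is needed.

For an example, take $h(\mathbf x)=\mathbf x/|\mathbf x|$ and $|\mathbf x_d|=\sqrt N$, and allow all perturbations of $\ell_\infty$ norm at most a small $\delta_s$. Then $\operatorname{diam}T=O(\delta_s)$ and
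$$w(T)=(1+O(\delta_s))\,\delta_s\sqrt{2N/\pi}+O(1).$$
Suppose that the keys are Gaussian, that $1\ll K\ll N$, and that each head has a fixed number $M\ge2$ of labels, equally likely on noise. Then any fixed list of $K$ target labels is reached with high probability at radius
$$\delta_s=(1+o(1))\sqrt{\frac{\pi K\,\psi(1/M)}{2N}}.$$
No smaller constant works for all heads.

For angular distance, the restriction on the diameter can be removed.

**Theorem 3.** *For $\varepsilon\in(0,1/2)$ there are $c>0$ and $K_0$ such that the following holds for $K\ge K_0$. Let $a_i\in[\varepsilon,1/2]$, let $e$ be a unit vector, and let $T=\{t\in\mathbb S^{N-1}:\langle t,e\rangle\ge\cos\theta\}$ with $0<\theta\le\pi/2$.*

1. *If $N\sin^2\theta\ge(1+\varepsilon)\Psi$, then every instance with keys (G) or (R) and $\mu_i(A_i)\ge a_i$ is feasible with probability at least $1-e^{-cK}$.*
2. *If $N\sin^2\theta\le(1-\varepsilon)\Psi$, then $\mathbb P(V_{\rm lin}(T,a)=0)\le e^{-cK}$.*

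*Proof.* Part 2 follows from Theorem 2(2) with parameter $\varepsilon/2$, since $w(T)\le\sqrt N\sin\theta+1$.

For part 1, choose $\varepsilon'=\varepsilon'(\varepsilon)<\varepsilon/2$ so that $\Psi':=\sum_i\psi(a_i-\varepsilon')\le(1+\varepsilon/2)\Psi$. Put $\kappa_i=\kappa(a_i-\varepsilon')>0$ and
$$X=\min_{\lambda\in\Lambda}\ \max_{u\perp e,\ |u|=1}\big\langle\lambda,\ G(e\cos\theta+u\sin\theta)-\kappa\big\rangle.$$
Apply (12) conditionally on $Ge$. The vector $Ge\cos\theta+g\sin\theta$ is standard Gaussian, so
$$\mathbb EX\ge\sqrt{N-2}\,\sin\theta-\sqrt{\Psi'}.$$
This tends to infinity with $K$, and $X$ is $1$-Lipschitz in $G$. Hence $\mathbb P(X\ge0)\ge1/2$ for large $K$.

When $X\ge0$, the minimax theorem gives $u\perp e$ with $|u|\le1$ and $G(e\cos\theta+u\sin\theta)\ge\kappa$. The vector $e\cos\theta+u\sin\theta$ has norm at most one, and it is nonzero because $\kappa_i>0$. Normalizing it preserves the inequalities and gives a point of $T$. Theorem 1 with slack $\varepsilon'$ now applies. ∎

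**Corollary 1.** *For $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for large $N$. Let $B_1,\dots,B_K\subseteq\mathbb S^{N-1}$ be Borel sets of measure at most $1/2$, with $K\le(2-\varepsilon)N$. Independent uniformly random rotations of these sets cover the sphere with probability at most $e^{-cN}$. The constant $2$ cannot be increased.*

*Proof.* Add hemispheres until $K=\lfloor(2-\varepsilon)N\rfloor$. Apply Theorem 3(1) in case (R) to the complements of the sets, with parameter $\varepsilon/2$, $\theta=\pi/2$ and $a_i=1/2$. Here $\Psi=K/2$, so its hypothesis holds, and a feasible point is uncovered.

Conversely, by Wendel's formula [9], $K$ random hemispheres fail to cover the sphere with probability $2^{1-K}\sum_{j<N}\binom{K-1}{j}$. This tends to zero when $K\ge(2+\varepsilon)N$. ∎

## 5. Conclusion

For BOSS with many independently keyed heads, no choice of heads makes synthesis infeasible more effectively than linear ones, up to an arbitrarily small fixed change in the measures of the specifications. This holds for every feature map and input distance. It gives sharp worst-case distortion thresholds for small feature sets under Gaussian keys, and for spherical caps when the measures are at most $1/2$. Our results do not cover specifications whose measure tends to zero, rotation keys with $K=o(N)$, or heads trained after the keys are drawn.
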